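# STAND-IN PREFIXES AND ONE LAST QUERY: A SHORT PROOF OF THE CALIBRATION LAW FOR FINITE-STATE COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a binary target depends on $N$ independent observations, and at every cut some $K$-valued summary of the past, combined with the future, predicts it with error at most $\varepsilon$. The calibration law of Anonymous (2026) states that the best $K$-state machine then has worst-case error $\Theta(\min\{N\varepsilon,1\})$. We give a simpler proof of both directions. The upper bound is a backward induction using the triangle inequality. The lower bound is one second-moment estimate for a task in which only the last query counts. The proof needs no posterior resampling, packing lemma, XOR lemma or padding lemma. It also sharpens the law: the worst-case error lies between $\min\{(N-1)\varepsilon,1/2\}$ and $\min\{2(N-1)\varepsilon,1/2\}$.

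## 1 INTRODUCTION

A policy whose only link to the past is its previous action, one of $K$ codes, is a machine with $K$ states. One may try to judge whether $K$ codes suffice by summarizing the whole history afresh at each time. That test is generous, because the policy cannot reread what it has discarded. Anonymous (2026, Theorem 1) showed that the test can understate the error by a factor of order $N$, and by no more. We prove this theorem from the definitions in two short arguments.

**Many tables, one query that counts.** Each observation contains a fresh table of random signs. Occasionally it also asks for an entry of the *previous* table. The target is the answer to the last such query. An offline summary records the latest answer, and fails only if the last query comes immediately after the cut. An online machine must compress every table before it learns which entry is wanted. Wherever the last query falls, the machine can do little better than guess. With 51 observations and tables of 200 signs, every cut has a one-bit summary with 1% error, while every two-state machine has error at least 45%.

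**One stand-in for each label.** For the upper bound, begin with a machine that may read the whole input before choosing a state. Withdraw this privilege one observation at a time. At each stage, replace the true prefix by a fixed stand-in that depends only on its summary. The best stand-ins add at most twice the error of that summary.

**Where the proof becomes simpler.** The original proof is the only earlier one we know. Its upper bound builds a random process of resampled prefixes, tracks their joint law with the suffix, and then removes the randomness. Ours chooses $K$ prefixes per cut. Its lower bound takes the parity of many blocks, so it needs a packing of response functions for one block, a composition lemma across blocks, and a lemma for leftover steps. In our task the possible positions of the last query are disjoint events, so their contributions to the error simply add. Section 7 credits the ideas we borrow.

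## 2 Measuring the error of summaries and of machines

We use the model of Anonymous (2026), with binary answers written as signs. A *task* consists of independent observations $X=(X_1,\dots,X_N)$, each with a finite alphabet, and a target $f(X)\in\{\pm1\}$. Let $[K]=\{0,\dots,K-1\}$.

At a cut $1\le t<N$, an encoder $e$ maps the prefix $X_{\le t}$ to a label in $[K]$. A decoder $d$ predicts the target from that label and the suffix $X_{>t}$. Put

$$E_{\mathrm{cut},t}(K)=\min_{e,d}\mathbb P\{d(e(X_{\le t}),X_{>t})\ne f(X)\},\qquad E_{\mathrm{cut}}(K)=\max_{t<N}E_{\mathrm{cut},t}(K).$$

A *$K$-state machine* has a fixed initial state $S_0$, updates

$$S_t=u_t(S_{t-1},X_t)\in[K], \tag{1}$$

and outputs a sign $b(S_N)$. The maps $u_t$ may be random, independently of $X$. This covers fresh random transitions, which can be drawn in advance for every time, state and observation. Let $E_{\mathrm{seq}}(K)$ be the least error probability of such a machine. The *calibration profile* is

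$$\Gamma_{N,K}(\varepsilon)=\sup\{E_{\mathrm{seq}}(K):E_{\mathrm{cut}}(K)\le\varepsilon\}. \tag{2}$$

As in the original definition, the supremum runs over all length-$N$ tasks, with arbitrary finite alphabets.

## 3 The calibration law: the profile within a factor of two

**Theorem 1 (Calibration profile).** *For all $K\ge2$, $N\ge2$ and $\varepsilon\ge0$,*

$$\min\{(N-1)\varepsilon,\tfrac12\}\ \le\ \Gamma_{N,K}(\varepsilon)\ \le\ \min\{2(N-1)\varepsilon,\tfrac12\}. \tag{3}$$

*In particular, since $N-1\ge N/2$,*

$$\tfrac12\min\{N\varepsilon,1\}\ \le\ \Gamma_{N,K}(\varepsilon)\ \le\ 2\min\{N\varepsilon,1\}. \tag{4}$$

This contains the whole of the original theorem, which is stated for $N\ge3$ and $0\le\varepsilon\le1/4$. The upper bounds are the same, and (4) raises the lower constant from $1/22$ to $1/2$. The original explicit lower bound, with $m=\lfloor N/3\rfloor$, follows from Bernoulli's inequality:

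$$\frac{1-(1-\varepsilon/2)^m}{2}\le\min\Big\{\frac{m\varepsilon}{4},\frac12\Big\}\le\min\Big\{(N-1)\varepsilon,\frac12\Big\}.$$

The accuracy budget can be read directly from (3).

**Corollary 2 (Accuracy budget).** *Let $0<\delta<1/2$. For $\Gamma_{N,K}(\varepsilon)\le\delta$, it is sufficient that $\varepsilon\le\delta/(2(N-1))$ and necessary that $\varepsilon\le\delta/(N-1)$.*

## 4 Why the law holds

This section is the complete proof of Theorem 1.

### 4.1 From summaries to a machine, one cut at a time

**Proposition 3 (Stand-in prefixes).** *For $K\ge2$, every task satisfies $E_{\mathrm{seq}}(K)\le2\sum_{t<N}E_{\mathrm{cut},t}(K)$.*

*Proof.* A machine with *head start $t$* sets $S_t\in[K]$ to any function of $X_{\le t}$ and follows (1) afterwards, deterministically. With head start $N$ it can store $f(X)$ and make no error. With head start $1$ it is an ordinary machine. It therefore suffices to shorten a head start from $t+1$ to $t$ while adding at most $2E_{\mathrm{cut},t}(K)$ to the error.

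Write inputs as $(x,w)$, where $x$ has length $t$. Let $g(x,w)$ be the output of a machine with head start $t+1$, and let $h(x,w)=d(e(x),w)$ be an optimal predictor at cut $t$. For each label $s$, choose a prefix $x_s$ that minimizes $\mathbb P\{g(x_s,X_{>t})\ne d(s,X_{>t})\}$. Define

$$g'(x,w)=g(x_{e(x)},w).$$

Head start $t$ suffices for $g'$: set $S_t=e(x)$, move next to the state that the old machine assigns to $(x_{S_t},X_{t+1})$, and continue as that machine does.

Every prefix $x$ was itself a candidate for $x_{e(x)}$, so

$$\mathbb P\{g'(x,X_{>t})\ne h(x,X_{>t})\}\le\mathbb P\{g(x,X_{>t})\ne h(x,X_{>t})\}.$$

Prefix and suffix are independent, so averaging over $x$ gives $\mathbb P\{g'\ne h\}\le\mathbb P\{g\ne h\}$. By the triangle inequality,

$$\mathbb P\{g'\ne f\}\le\mathbb P\{g\ne h\}+\mathbb P\{h\ne f\}\le\mathbb P\{g\ne f\}+2E_{\mathrm{cut},t}(K).\qquad\square$$

The better constant output has error at most $1/2$. This proves the upper half of (3).

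### 4.2 Why one last query forces the horizon cost

Fix an integer $n\ge1$ and put $p=\min\{2\varepsilon,1/(N-1)\}$. The observation $X_t=(B_t,I_t,M_t)$ consists of a uniform table $B_t\in\{\pm1\}^{[n]}$, a uniform index $I_t\in[n]$, and a mark $M_t\in\{0,1\}$. All these variables are independent. Time $1$ is always marked, and

$$\mathbb P\{M_t=1\}=\frac{p}{1-(N-t)p},\qquad 2\le t\le N. \tag{5}$$

These are probabilities, since each denominator is at least $1/(N-1)\ge p$.

Let $T$ be the last marked time. Then $\mathbb P\{T=t\}=p$ for $2\le t\le N$. Indeed, by downward induction, the denominator in (5) is the probability that no time after $t$ is marked. Define the answers and the target by

$$A_1=1,\qquad A_t=B_{t-1}(I_t)\quad(t\ge2),\qquad f=A_T.$$

**Proposition 4 (The last-query task).** *For $K\ge2$, this task satisfies*

$$E_{\mathrm{cut}}(K)\le\frac p2\le\varepsilon,\qquad E_{\mathrm{seq}}(K)\ge\frac{(N-1)p}{2}\Big(1-\sqrt{K/n}\Big).$$

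*Proof.* At cut $t$, the encoder sends the answer at the last marked time in the prefix. The marks in the suffix tell the decoder which of three cases holds. If $T\le t$, the label is $f$. If $T\ge t+2$, the suffix contains both $B_{T-1}$ and $I_T$. If $T=t+1$, the decoder guesses $+1$. Its total error is $p/2$.

Now take any machine and any $t\ge2$. Condition on $T=t$, and fix all variables other than $B=B_{t-1}$ and $I=I_t$, including the machine's randomness. Then $B$ and $I$ remain independent and uniform, and $f=B(I)$. The state $S_{t-1}$ is a function $\sigma(B)$, and from state $s$ the final output is a function $v_s(I)\in\{\pm1\}$. Put

$$\rho_s=\frac1n\sum_{i\in[n]}B(i)v_s(i).$$

Since $\mathbb E[B(i)B(j)]=0$ for $i\ne j$, we have $\mathbb E\rho_s^2=1/n$. The machine's conditional error $\eta$ therefore satisfies

$$1-2\eta=\mathbb E\rho_{\sigma(B)}\le\Big(\mathbb E\rho_{\sigma(B)}^2\Big)^{1/2}\le\Big(\sum_{s\in[K]}\mathbb E\rho_s^2\Big)^{1/2}=\sqrt{K/n}. \tag{6}$$

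Average over the fixed variables, and sum over the $N-1$ disjoint events $\{T=t\}$, each of probability $p$. $\square$

For every $n$, the task is admissible in (2). Letting $n\to\infty$ gives

$$\Gamma_{N,K}(\varepsilon)\ge\frac{(N-1)p}{2}=\min\{(N-1)\varepsilon,\tfrac12\},$$

which completes the proof of Theorem 1.

## 5 Two supporting refinements

Theorem 1 places no limit on alphabet size and does not depend on this section. Here we show that the same argument gives the order of the law with small observations.

For $y,z\in\mathbb F_2^r$, write $\chi(y,z)=(-1)^{\langle y,z\rangle}$. If $Y$ is uniform, the table $\chi(Y,\cdot)$ has $2^r$ entries and satisfies $\mathbb E[\chi(Y,i)\chi(Y,j)]=0$ for $i\ne j$. This is the only property of the table used in (6). Hence, for independent uniform $Y,Z\in\mathbb F_2^r$, any $\sigma:\mathbb F_2^r\to[K]$ and any sign-valued functions $v_s$,

$$2^r\ge4K\quad\Longrightarrow\quad\mathbb P\{v_{\sigma(Y)}(Z)\ne\chi(Y,Z)\}\ge\tfrac14. \tag{7}$$

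**Alphabets of size $O(K)$.** Choose $r$ with $4K\le2^r<8K$. In Section 4.2, delete the tables, take $I_t$ uniform on $\mathbb F_2^r$, and set $A_t=\chi(I_{t-1},I_t)$ for $t\ge2$. The cut error is still at most $\varepsilon$, because the guess $+1$ fails with probability at most $1/2$. Given $T=t\ge2$, fix everything except $I_{t-1},I_t$ and apply (7). This gives

$$E_{\mathrm{seq}}(K)\ge\frac{(N-1)p}{4}\ge\frac14\min\{N\varepsilon,1\}.$$

Each alphabet has fewer than $16K$ letters. Storing $I_t$ and the latest marked answer computes the target exactly with fewer than $16K$ states. The original witness has both features, with $2K$ and $4K$ respectively.

**Binary observations.** Let $\Gamma^{\mathrm{bin}}$ be the profile restricted to binary alphabets. The lower bound of Anonymous (2026, Proposition 11) loses a factor of order $\log K$ in the horizon, and that paper leaves the dependence on $K$ open. The loss disappears if most of the memory is filled once, at the start.

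**Proposition 5 (A binary bound uniform in $K$).** *If $K\ge2$, $\varepsilon\ge0$ and $N\ge\max\{18,4\log_2K\}$, then $\Gamma^{\mathrm{bin}}_{N,K}(\varepsilon)\ge\frac1{72}\min\{N\varepsilon,1\}$.*

*Proof.* Choose the integer $a\ge0$ with $2^{a+1}\le K<2^{a+2}$. Put $\ell=\lfloor(N-2a)/9\rfloor$, so that $\ell\ge\lfloor N/18\rfloor\ge N/36$, and let $p=\min\{2\varepsilon,1/\ell\}$. After $N-2a-9\ell$ ignored bits, the stream presents

$$U,\quad(Y_1,Z_1,M_1),\ \dots,\ (Y_\ell,Z_\ell,M_\ell),\quad V$$

one bit at a time. Here $U,V\in\mathbb F_2^a$ and $Y_j,Z_j\in\mathbb F_2^4$ are uniform, $\mathbb P\{M_j=1\}=p/(1-(\ell-j)p)$, and all bits are independent. Let $T$ be the last marked block, or $0$ if there is none. As before, $\mathbb P\{T=j\}=p$ for $1\le j\le\ell$. Set $A_0=1$, $A_j=\chi(Y_j,Z_j)$ and $f=\chi(U,V)A_T$.

At a cut before $M_\ell$, send the observed part of $U$ and the answer of the last completed marked block, or $A_0$ if there is none. The decoder can compute $\chi(U,V)$, and it sees the mark of every unfinished block. It therefore recovers $f$ unless the cut splits block $T$, in which case it guesses $A_T=1$. Its error is at most $p/2\le\varepsilon$. At a later cut, send $U$ and the product of $A_T$ with the factors $(-1)^{U_iV_i}$ observed so far. Decoding is then exact. Both encoders use at most $2^{a+1}\le K$ labels.

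For a machine, condition on $T=j\ge1$ and fix everything except $Y=(U,Y_j)$ and $Z=(V,Z_j)$. Then $f=\chi(Y,Z)$. The state after $Y_j$ is a function of $Y$, and the output is a function of that state and $Z$. Since $2^{a+4}>4K$, (7) gives $E_{\mathrm{seq}}(K)\ge\ell p/4\ge\frac1{72}\min\{N\varepsilon,1\}$. $\square$

## 6 The previous-action reading

Anonymous (2026, Section 6) identifies $K$-state machines with policies that read their previous action. The identification requires $K$ freely writable codes that are echoed exactly and affect neither observations nor reward. With reward one for a correct final decision and zero otherwise, the best such policy loses exactly $E_{\mathrm{seq}}(K)$ in expected return against a policy with full history. Theorem 1 thus determines the worst-case loss within a factor of two. In the policy built by Proposition 3, each action code at a time $t<N$ names one stand-in prefix.

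## 7 Related work

**The original law.** The model, the profile, its order of growth and the inequality in Proposition 3 are due to Anonymous (2026). So is the idea of a rare delayed query that one cut can afford to ignore, including its inner-product form. We change how the queries are combined. That paper takes their parity and uses the same-width XOR argument of Goldreich (2010, Lemma A.6), whereas we let each query overwrite the one before.

**From messages to streaming memory.** Woodruff & Yang (2019, Theorem 3) convert exact one-way protocols for symmetric functions into streaming algorithms by continuing from any prefix consistent with the current message. For protocols with error, Du et al. (2023) sample that prefix from the posterior, and the original proof of the law follows this route. Proposition 3 keeps the fixed prefixes of the exact argument. Choosing them backwards, against the part of the machine already built, makes them work in the presence of error.

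**Clustering.** The factor two is the familiar cost of moving $k$-median centers to data points; see Guha et al. (2003). Jegelka et al. (2008, Section 3.3) iterate the same triangle-inequality step over the axes of a tensor, bounding the cost of a joint clustering by twice the sum of the separate costs. Proposition 3 applies that step to nested prefixes.

**Index queries.** Recovering a requested table entry from a short message is the classical index problem (Kremer et al., 1999). Estimate (6) is the standard orthogonality calculation behind Lindsey's lemma; see Chor & Goldreich (1988). At $p=1/(N-1)$, the rates (5) are those of reservoir sampling with one slot (Vitter, 1985).

## 8 Discussion

The horizon factor has a direct explanation. A summary is charged only when the decisive query crosses its own cut, while a machine is charged whichever cut the query crosses. Conversely, each cut can be repaired for twice its own error, without amplifying the error already incurred.

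A factor of at most two remains in (3), and we do not determine the exact profile. The supplementary results of the original paper, such as its exact two-state formula and its validation certificates, are separate from the law and are not reproved here.

## REPRODUCIBILITY STATEMENT

All proofs appear in full in Sections 3–5. They rely on no computation and on no cited result.

## AI USE DISCLOSURE

An AI model developed the proofs and wrote this paper.

## REFERENCES

Anonymous. From compact summaries to usable memory: A calibration law for finite-state computation. Manuscript under double-blind review for ICLR 2027, 2026.

Benny Chor and Oded Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2):230–261, 1988.

Elbert Du, Michael Mitzenmacher, David P. Woodruff, and Guang Yang. Separating k-player from t-player one-way communication, with applications to data streams. *Theory of Computing*, 19(10):1–44, 2023.

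Oded Goldreich. On testing computability by small width OBDDs. Technical Report TR10-061, revision 2, Electronic Colloquium on Computational Complexity, 2010.

Sudipto Guha, Adam Meyerson, Nina Mishra, Rajeev Motwani, and Liadan O'Callaghan. Clustering data streams: Theory and practice. *IEEE Transactions on Knowledge and Data Engineering*, 15(3):515–528, 2003.

Stefanie Jegelka, Suvrit Sra, and Arindam Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.

Ilan Kremer, Noam Nisan, and Dana Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

Jeffrey S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.

David P. Woodruff and Guang Yang. Separating k-player from t-player one-way communication, with applications to data streams. In *46th International Colloquium on Automata, Languages, and Programming (ICALP)*, pp. 97:1–97:14, 2019. arXiv:1905.07135.
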